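# A Short Proof that Ordered Labeling is Hard

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the MAXIMUM-ORDERED-PARTITION problem, each node of a weighted directed graph receives one of $K$ ordered labels, and the goal is to maximize the weight of forward edges minus the weight of backward edges. Agrawal, Halverson, Kenthapadi, Mishra and Tsaparas showed that the problem is solvable in linear time for two labels and is NP-hard when there are as many labels as nodes. We give a direct proof of the hardness theorem from INDEPENDENT-SET, using a graph of Karp, one explicit labeling and one inequality. It needs neither a lemma for removing ties nor the hardness of MAXIMUM-ACYCLIC-SUBGRAPH, and it applies unchanged to every $K\ge 4$. One further count handles $K=3$. Hardness for fixed $K\ge3$ was first shown by Zwicker; our contribution is the proof. We also include the standard one-line argument for two labels.

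**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems; G.2.2 [Discrete Math]: Graph Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Ordered Partitions, Pairwise Preferences, NP-hardness

## 1. INTRODUCTION

A click log gives evidence that one URL is preferred to another, whereas many learning algorithms expect each URL to carry a grade. Agrawal et al. [1] connect the two by storing the preferences in a directed graph and asking for the labeling with the largest net agreement. They prove that the optimum can be found in linear time for $K=2$ labels, and that finding it is NP-hard for $K=n$ labels, where $n$ is the number of nodes.

Written out from a basic NP-complete problem, their hardness proof has three stages. First, an extremal argument shows that some optimal labeling has no ties. Second, labelings without ties are translated into acyclic subgraphs. Third, the hardness of MAXIMUM-ACYCLIC-SUBGRAPH is invoked, which in turn rests on Karp's reduction from VERTEX-COVER [6]. The first stage needs a spare label whenever two nodes are tied. The proof therefore says nothing about the five labels used in the application.

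**Contributions:** We replace the three stages by a single calculation. We take the graph from Karp's reduction, but none of its analysis, and compute its optimal net agreement directly. If the original undirected graph has $p$ vertices, $m$ edges and independence number $\alpha$, then the optimum is
$$2m-p+2\alpha \qquad\text{for every } K\ge4 .$$
Four labels suffice to reach this value, and a short count shows that no labeling exceeds it, whether or not it has ties. This proves the hardness theorem of [1] at full strength, and gives every fixed $K\geq4$ at the same time. For $K=3$ and original graphs of minimum degree at least two, the optimum is $2m-p+\alpha$. The only outside result we use is the NP-completeness of INDEPENDENT-SET.

For two labels we give the usual summation argument, so that all cases appear in one place. It is shorter than the calculation in [1], but it is not new.

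## 2. RELATED WORK

The problem, and Theorem 1 and the case $K=n$ of Theorem 2 below, come from Agrawal et al. [1]. They note that their hardness proof extends to $K=n-O(1)$, and they leave the intermediate values of $K$ open.

**A Fixed Number of Labels:** The closest later work is by Zwicker [8], who studies the same objective in social choice under the name *max $k$-OP*. He proves that it is polynomial for two classes and NP-complete for every $k\ge3$, even on purely cyclic or transitive instances. We do not treat those two subcases. His basic reduction starts from MAX 3-CUT, replaces each edge by a directed four-cycle, and analyzes how such a cycle fits into three levels. Our graph also has a four-cycle for each original edge, but its upper bound uses only one observation about two signs and does not depend on the number of levels.

**Removing Ties:** Ties can be removed more quickly than in [1]. Order a tied class arbitrarily; either that order or its reverse does at least as well as the tie. This argument appears, for example, in Romano et al. [7, Section 3.2], and Hudry [5] proves a related statement for median orders. It gives the shortest earlier route to $K=n$ that we know. It shortens only the first stage above, and still relies on the other two.

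**Feedback Arc Sets:** The graph in Section 3.2 is Karp's construction for FEEDBACK-ARC-SET [6]. The step of obtaining an independent set by deleting one endpoint of each edge is also standard. What we add is the evaluation of net agreement on this graph for every $K\geq3$.

**Two Labels:** That the net weight of a cut is a sum of node imbalances is a familiar fact about flows. Deligkas et al. [3, Section 3.4] record the resulting formula for the optimum as known. Breitkopf et al. [2, Proposition 1] use a similar separation for rankings with two tiers.

## 3. COMPUTING OPTIMAL LABELS

### 3.1 Problem Statement and Complexity

Let $G=(V,E)$ be a directed graph with $n$ nodes and edge weights $w_{uv}$. We take the labels to be $1,\dots,K$, with larger labels better. As in [1], a labeling need not use every label. An edge $(u,v)$ is *forward* under a labeling $L$ if $L(u)>L(v)$, and *backward* if $L(u)<L(v)$. With $\operatorname{sgn}(0)=0$, the problem reads as follows.

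**PROBLEM 1.** (MAXIMUM-ORDERED-PARTITION) *Given $G$ and $K$, find $L:V\to\{1,\dots,K\}$ maximizing the net agreement*
$$A_G(L)=\sum_{(u,v)\in E} w_{uv}\,\operatorname{sgn}\bigl(L(u)-L(v)\bigr).$$

We begin with two labels. As in [1], arithmetic on weights has unit cost, and isolated nodes, whose labels do not matter, are ignored.

**THEOREM 1.** *For $K=2$, an optimal labeling can be computed in $O(|E|)$ time.*

PROOF. Let $\Delta_u$ be the weight leaving $u$ minus the weight entering $u$. A difference of two labels lies in $\{-1,0,1\}$ and so equals its own sign. Hence
$$A_G(L)=\sum_{(u,v)\in E}w_{uv}\bigl(L(u)-L(v)\bigr)=\sum_{u\in V}L(u)\,\Delta_u .$$
Each term is maximized by setting $L(u)=2$ if $\Delta_u>0$ and $L(u)=1$ otherwise. One pass over the edges computes all the $\Delta_u$. $\square$

With more labels the problem is hard. The next theorem is proved in Section 3.2.

**THEOREM 2.** *MAXIMUM-ORDERED-PARTITION is NP-hard for $K=n$ and for every fixed $K\ge4$. More generally, it is NP-hard whenever $K=K(n)$ is at least $4$ for all large $n$. This holds even when all weights are $1$.*

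The remaining case uses the same graph, and we defer its proof to the Appendix.

**THEOREM 3.** *MAXIMUM-ORDERED-PARTITION is NP-hard for $K=3$, even when all weights are $1$.*

### 3.2 The Reduction

We reduce from INDEPENDENT-SET: given a simple undirected graph $H$ and an integer $k$, decide whether $H$ has $k$ pairwise nonadjacent vertices. This problem is NP-complete [4, 6].

PROOF OF THEOREM 2. Let $H$ have $p$ vertices, $m$ edges and independence number $\alpha$. The graph $G$ has two nodes $v',v''$ for each vertex $v$ of $H$, and the following edges of weight $1$:

- $(v',v'')$ for each vertex $v$ of $H$;
- $(u'',v')$ and $(v'',u')$ for each edge $uv$ of $H$.

Thus $n=2p$. Instances of bounded size can be solved directly, so we may assume that $p$ is large enough that $K\ge4$.

For a labeling $L$, write $a_v=L(v')$ and $b_v=L(v'')$. Then
$$A_G(L)=\sum_{v}\operatorname{sgn}(a_v-b_v)+\sum_{uv\in E(H)}c_{uv},
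\qquad c_{uv}=\operatorname{sgn}(b_u-a_v)+\operatorname{sgn}(b_v-a_u). \tag{1}$$
We show that the maximum of (1) is $2m-p+2\alpha$. It follows that $\alpha\ge k$ exactly when some labeling has net agreement at least $2m-p+2k$, which proves the theorem.

*The value is attained.* Take a maximum independent set $I$. Set $(a_v,b_v)=(3,2)$ for $v\in I$, and $(a_v,b_v)=(1,4)$ for $v\notin I$. The first sum in (1) is $2\alpha-p$. We have $b_u>a_v$ unless both $u$ and $v$ lie in $I$, so $c_{uv}=2$ for every edge of $H$.

*The value is never exceeded.* Given any labeling, let $S=\{v: a_v\ge b_v\}$, and let $e(S)$ be the number of edges of $H$ inside $S$. Deleting one endpoint of each such edge from $S$ leaves an independent set, so
$$|S|-e(S)\le\alpha. \tag{2}$$
The first sum in (1) is at most $2|S|-p$. For an edge $uv$ inside $S$ we have $(b_u-a_v)+(b_v-a_u)\le0$. If one of these two differences is positive then the other is negative, and so $c_{uv}\le0$. Every other edge has $c_{uv}\le2$. Therefore
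$$A_G(L)\le 2|S|-p+2\bigl(m-e(S)\bigr)\le 2m-p+2\alpha. \qquad\square$$

**Remark:** In the optimal labeling above, no edge has both ends in the same class. Its classes can therefore be split into consecutive smaller classes without changing the value. So the same formula holds if we require exactly $K$ nonempty classes, for any $4\le K\le n$. For $K=n$ these labelings are the linear orders, whose net agreement is twice the number of forward edges minus $|E|$. The hardness of MAXIMUM-ACYCLIC-SUBGRAPH is thus a consequence of the proof.

## 4. SUMMARY AND FUTURE WORK

With two labels, net agreement is a linear function of the labels and can be optimized node by node. With three or more, its optimum on Karp's graph reveals the independence number of the original graph (for three labels, when that graph has minimum degree at least two). The upper bound applies directly to labelings with ties, which is why one argument covers four labels, $n$ labels and everything between.

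It would be interesting to find an equally short argument, uniform in $K$, for the purely cyclic and transitive instances of [8].

## APPENDIX

## A. PROOF OF THEOREM 3

We may assume that $H$ has minimum degree at least two. Indeed, adding two vertices adjacent to each other and to all other vertices ensures this, and it does not change the independence number of a nonempty graph. Build $G$ as in Section 3.2 and keep the notation used there. It suffices to show that the maximum of (1) with three labels is $2m-p+\alpha$.

*The value is attained.* Set $(a_v,b_v)=(2,2)$ on a maximum independent set, and $(a_v,b_v)=(1,3)$ elsewhere. The first sum in (1) is $\alpha-p$. As before, $b_u>a_v$ unless both vertices lie in the independent set, so $c_{uv}=2$ for every edge of $H$.

*The value is never exceeded.* Given a labeling, define $S$ as before and let $P=\{v:a_v>b_v\}$. The first sum in (1) equals $|P|+|S|-p$. Let $t$ be the number of edges of $H$ with an endpoint in $P$. The degrees in $P$ sum to at least $2|P|$ and at most $2t$, so $t\ge|P|$.

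If $v\in P$ and $c_{uv}=2$, then $b_u>a_v>b_v>a_u$, which requires four labels. Hence the nonnegative integer $2-c_{uv}$ is at least $1$ on each edge with an endpoint in $P$. As shown in Section 3.2, it is at least $2$ on each edge inside $S$. An edge counted by both $t$ and $e(S)$ therefore contributes at least $2$, and an edge counted by just one of them contributes at least $1$. Summing over the edges gives
$$\sum_{uv\in E(H)}(2-c_{uv})\ \ge\ e(S)+t\ \ge\ e(S)+|P|.$$
Together with (2), this yields
$$A_G(L)\le \bigl(|P|+|S|-p\bigr)+\bigl(2m-e(S)-|P|\bigr)\le 2m-p+\alpha. \qquad\square$$
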